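# General-order linear observation-driven models without invertibility: exact likelihood, consistency and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for observation-driven models (ODMs) assumes invertibility: the recursion for the hidden variable must forget its starting value. We remove this assumption for models of any order $(p,q)$ with a linear link on $\mathbb R^m$ and a known smooth, positive, bounded observation density that satisfies growth and decay conditions. We require a moment bound at the true parameter and no root of the feedback polynomial on the unit circle. The model then has exactly one *regular* stationary solution, that is, one with a density in the unstable directions. Up to boundary terms, its exact log-likelihood is the usual one with two changes: the filter is two-sided, and each observation is charged the logarithmic Mahler measure of the feedback polynomial. On compact parameter sets without unit roots, the maximizer of this criterion is equivalence-class consistent. It is asymptotically normal and efficient at interior identifiable parameters with nonsingular information. For the log-linear Poisson GARCH$(p,q)$ model, the assumptions on the true model reduce to the absence of unit roots, stability of the skeleton and coprimality. We also find the limit points of the usual conditional maximum likelihood estimator (MLE), and show that it can be inconsistent even when the true parameter is invertible.

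## 1. Introduction

In an observation-driven model [4], the law of each observation depends on a hidden variable, which is updated from its own past and from past observations. The likelihood is computed by running this recursion from an arbitrary starting value. This is legitimate when the starting value is forgotten, and the model is then called *invertible*.

Invertibility underlies the asymptotic theory of the subject. It is assumed for first-order count models in [6, 8] and for multivariate ones in [5]. It is also assumed by Sim, Douc and Roueff [15], who prove ergodicity and consistency of the MLE for models of general order. In [2, 18, 21] it is weakened to contraction on average, and [17] studies its failure in volatility models.

Yet a stable process need not be invertible. The log-linear Poisson model
$$Y_k\sim\mathcal P(e^{X_k}),\qquad X_{k+1}=-2X_k+2\ln(1+Y_k)$$
has a stationary solution with all moments, while its recursion doubles every initial error.

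For ARMA processes there is a remedy. Lii and Rosenblatt [13] recover the innovations of a non-invertible process by a two-sided filter and add a Jacobian term to the likelihood; see also [14]. This is the closest earlier work. It rests on a change of variables from the observations to i.i.d. innovations with a density, and a count model has no such change of variables. To our knowledge, no likelihood theory is available for non-invertible count models.

We solve three problems for linear ODMs of general order, under the assumptions of Section 3.1. These exclude roots on the unit circle.

a) *Select a stationary solution.* There may be several. Exactly one is regular, and it describes every trajectory whose initial state has a density (Theorem 3).

b) *Compute and maximize its likelihood.* The Lii–Rosenblatt formula survives although there is no Jacobian (Theorem 4). It gives an estimator that is equivalence-class consistent on compact parameter sets. Under the usual nondegeneracy conditions the estimator is asymptotically normal and efficient (Theorem 5).

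c) *Describe the usual MLE.* Its limit points maximize the uncorrected contrast over a random set, which almost surely misses the true parameter if the latter is not invertible (Theorem 6).

The correction has a simple origin. Without invertibility, the hidden state is a function of past and future observations. The initial states compatible with $n$ observations fill a volume of order $e^{-n\chi}$, where $e^\chi$ is the expansion rate of the recursion. The exact likelihood pays for this volume, and the usual conditional likelihood does not.

Several ideas come from hyperbolic dynamics. Regular solutions are analogues of Sinai–Ruelle–Bowen measures [3, 16], and Theorem 4 contains an analogue of Pesin's entropy formula [11]. Our existence proof follows the idea of Lasota and Yorke [10]. No theorem from these works is used.

Section 2 gives the definitions and the results for two count models. Section 3 states the general results, which are proved in Section 4. Section 5 collects three lemmas.

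## 2. Definitions and Examples

### 2.1. Linear observation-driven models of order $(p,q)$

Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mathsf Y$. Let $g(x;\cdot)$, $x\in\mathbb R^m$, be known probability densities with respect to $\nu$, and let $\Upsilon:\mathsf Y\to\mathbb R^{m'}$ be measurable. For $p,q\ge1$ and $\theta=(\omega,A_{1:p},B_{1:q})$, we consider
$$
Y_k\mid\mathcal F_k\sim g(X_k;y)\,\nu(dy),\qquad X_k=\omega+\sum_{j=1}^pA_jX_{k-j}+\sum_{j=1}^qB_jU_{k-j}.\tag{2.1}
$$
Here $U_k=\Upsilon(Y_k)$, and $\mathcal F_k$ is generated by the initial values and all variables before time $k$. This is the vector linear ODM of [15] with latent space $\mathbb R^m$. Set
$$P(z)=I-\sum_jA_jz^j,\qquad Q(z)=\sum_jB_jz^j .$$
We call $\theta$ *invertible* if $\det P$ has no zero in the closed unit disc, and *hyperbolic* if it has no zero on the unit circle. Define
$$
\chi(\theta)=\frac1{2\pi}\int_0^{2\pi}\ln|\det P(e^{it})|\,dt=\sum_{|z|<1,\ \det P(z)=0}\ln\frac1{|z|},
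$$
where zeros are counted with multiplicity.

Let $r=p\vee q$ and pad the coefficients with zeros. The state $S_k\in(\mathbb R^m)^r$ is defined by $S_k^{(1)}=X_k$, $S^{(r+1)}_k=0$ and
$$S^{(i)}_{k+1}=A_iX_k+S_k^{(i+1)}+B_iU_k+\mathbf 1_{\{i=1\}}\omega .$$
We abbreviate this as $S_{k+1}=\mathbf AS_k+\mathbf BU_k+\boldsymbol\omega$. We write $\mathbb P_s$ for the law of $(Y_k)_{k\ge0}$ when $S_0=s$, and $\mathbb E_s$ for the corresponding expectation.

We have $\det(I-z\mathbf A)=\det P(z)$. For hyperbolic $\theta$, the state space therefore splits into the stable and unstable subspaces $E^{\rm s}$ and $E^{\rm u}$ of $\mathbf A$, with projections $\Pi_{\rm s}$ and $\Pi_{\rm u}$. On $E^{\rm u}$ the matrix $\mathbf A$ is invertible, and its determinant has modulus $e^{\chi(\theta)}$.

If $(U_k)_{k\in\mathbb Z}$ grows subexponentially, the state recursion has a unique solution that does so too:
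$$
s_k^\theta=\sum_{j\ge0}\mathbf A^j\Pi_{\rm s}(\boldsymbol\omega+\mathbf BU_{k-1-j})-\sum_{j\ge0}\mathbf A^{-j-1}\Pi_{\rm u}(\boldsymbol\omega+\mathbf BU_{k+j}).\tag{2.2}
$$
Its first block is the *two-sided filter*
$$x_k^\theta=\gamma+\sum_{j\in\mathbb Z}h_{k-j}U_j,\qquad\gamma=P(1)^{-1}\omega,$$
where $\sum_jh_jz^j$ is the Laurent expansion of $h=P^{-1}Q$ on the unit circle. Any stationary solution with $\mathbb E|U_0|<\infty$ satisfies $S_k=s_k^\theta$.

**Definition.** A stationary solution is *regular* if the conditional law of $\Pi_{\rm u}S_0$ given $\Pi_{\rm s}S_0$ has a Lebesgue density on $E^{\rm u}$.

Equivalently, the law of $S_0+v$ tends to that of $S_0$ in total variation as $v\to0$ in $E^{\rm u}$. One implication is the continuity of translations in $L^1$, and the other follows by averaging over $v$. If $\theta$ is invertible, every stationary solution is regular.

### 2.2. Two estimators

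Throughout, $\Theta$ is a compact set of hyperbolic parameters that contains the true parameter $\theta_\star$. Given $Y_1,\dots,Y_n$, set $\hat x_k^\theta=\gamma+\sum_{j=1}^nh_{k-j}U_j$ and
$$
\mathsf L_n(\theta)=\frac1n\sum_{k=1}^n\ln g(\hat x_k^\theta;Y_k)-\chi(\theta),\qquad \hat\theta_n\in\operatorname*{argmax}_\Theta\mathsf L_n .\tag{2.3}
$$
We call $\hat\theta_n$ the *corrected MLE*. By (2.2), one forward and one backward pass evaluate $\mathsf L_n(\theta)$ in $O(n)$ operations. For invertible $\theta$, this is an ordinary conditional log-likelihood.

The *conditional MLE* $\tilde\theta_n$ maximizes over $\Theta$
$$\tilde{\mathsf L}_n(\theta)=\frac1n\sum_{k=1}^n\ln g(\tilde x_k^\theta;Y_k),$$
where $\tilde x^\theta$ is obtained by running the recursion forward from a deterministic state $\tilde s_1(\theta)$. We assume that $\tilde s_1$ is continuous in $\theta$ and does not depend on $\omega$. This covers the fixed initial values used in [15].

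Following [12, 15], let $[\theta_\star]$ be the set of $\theta\in\Theta$ that admit a regular stationary solution whose observations have the same law as under $\theta_\star$. An estimator is *equivalence-class consistent* if its distance to $[\theta_\star]$ tends to zero almost surely.

### 2.3. Two examples

Both examples are scalar, and we write $a_j,b_j$ for $A_j,B_j$. They use the same condition:

**(S)** Every solution of $x_k=\sum_ja_jx_{k-j}+\sum_jb_jx_{k-j}^+$ tends to $0$.

**Example 1** (log-linear Poisson GARCH$(p,q)$, [8, 15])**.** Here $\Upsilon(y)=\ln(1+y)$, and $g(x;\cdot)$ is the Poisson law with mean $e^x$.

**Theorem 1.** *In Example 1, let $\theta_\star$ be hyperbolic and satisfy (S). There is exactly one regular stationary solution. It is ergodic, $Y_0$ has all moments, and the following assertions hold for this solution.*

1. *The corrected MLE is equivalence-class consistent.*
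2. *Suppose that $P_\star$ and $Q_\star$ have no common zero and that $(a_p^\star,b_q^\star)\neq(0,0)$. Then $\hat\theta_n\to\theta_\star$ almost surely. If $\theta_\star$ is also interior to $\Theta$, then $\hat\theta_n$ is asymptotically normal and efficient in the sense of Theorem 5.*
3. *If $\theta_\star$ is not invertible and $\Theta$ contains an invertible parameter, then $\liminf|\tilde\theta_n-\theta_\star|>0$ almost surely.*
4. *Let $\theta_\star$ be invertible, with $Q_\star\ne0$ and $a_p^\star=b_q^\star=0$. Suppose that, for some $\alpha<-1$, $\Theta$ contains a neighborhood of the parameter with polynomials $(1-\alpha z)P_\star$, $(1-\alpha z)Q_\star$ and level $\gamma_\star$. Then, with positive probability, no limit point of $\tilde\theta_n$ belongs to $[\theta_\star]$.*

**Remark 1.** The ergodicity condition of [15] requires that all solutions of $x_k=\sum a_jx_{k-j}+\sum b_jw_{k-j}x_{k-j}$ tend to $0$, uniformly over $w_k\in\{0,1\}$. It implies both (S) and invertibility.

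For $p=q=1$, (S) reads $a<1$, $a+b<1$, $a(a+b)<1$. It therefore allows every $a<-1$, with $1/a<a+b<1$. The same values give examples $P=1-az^d$, $Q=bz^d$ with $d$ unstable roots. Condition (S) is open, as Section 4.5 shows, so it holds near these examples too.

**Example 2** (softplus INGARCH$(p,q)$, [20])**.** Here $\Upsilon(y)=y$, and $g(x;\cdot)$ is the Poisson law with mean $\ln(1+e^x)$.

**Theorem 2.** *In Example 2, let $\theta_\star$ be hyperbolic and satisfy (S). There is exactly one regular stationary solution. It is ergodic, and assertions 1 and 3 of Theorem 1 hold for it.*

**Remark 2.** Take $p=q=1$ and $(\omega,a,b)=(0,-2,2)$ in Example 2. The chain started at $0$ is tight and stays in $\mathbb Z$, so there is also a stationary solution that is not regular. Uniqueness among all stationary solutions can thus fail without invertibility. Our statistical results do not cover non-regular solutions.

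## 3. General Results

### 3.1. Assumptions

**(A-1)** The density $g$ is positive, bounded and $C^3$ in $x$, with $\int\partial_xg\,d\nu=0$ and $\int\partial_x^2g\,d\nu=0$. For all $y$ in a set of positive measure, $g(x;y)\to0$ as $|x|\to\infty$.

**(A-2)** There is a convex nondecreasing function $\Psi$, with $\Psi(t)\ge1\vee t$, such that $|\partial_x^i\ln g(x;y)|\le\Psi(|x|+|\Upsilon(y)|)$ for $0\le i\le3$.

**(A-3)** Under $\theta_\star$, for every $\tau>0$, the quantity $M_k(s)=\mathbb E_s\Psi(\tau(1+|S_k|+|U_k|))^8$ is bounded uniformly over $k\ge0$ and $s$ in any bounded set. Moreover, $\sup_s\limsup_kM_k(s)<\infty$.

These assumptions are in force for the rest of this section. Only the true parameter is required to give a stable process.

### 3.2. Ergodicity

**Theorem 3.** *Under $\theta_\star$ there is exactly one regular stationary solution, and it is ergodic. If $S_0$ has any Lebesgue density, the law of $(Y_k)_{k\ge0}$ is absolutely continuous with respect to its law under this solution.*

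From now on, $\mathbb P$ and $\mathbb E$ refer to this solution. Almost sure limits of estimators then also hold whenever the initial state has a density.

### 3.3. The exact likelihood

For $\theta\in\Theta$ and $v\in E^{\rm u}$, define the *unstable mode* $e_k(v)=(\mathbf A^kv)^{(1)}$, $k\in\mathbb Z$. Set
$$
H_n^\theta(v)=\sum_{k<n}\ln\frac{g(x_k^\theta+e_{k-n}(v);Y_k)}{g(x_k^\theta;Y_k)},\qquad Z_n(\theta)=\int_{E^{\rm u}}e^{H^\theta_n(v)}\,dv,
$$
with $Z_n=1$ if $E^{\rm u}=\{0\}$. Let $\mu_n^\theta$ be the law of $s_n^\theta+v$ when $v$ has density $e^{H_n^\theta}/Z_n(\theta)$. Define
$$
p^\theta(y\mid Y_{<n})=\int g(s^{(1)};y)\,\mu_n^\theta(ds),\qquad \ell(\theta)=\mathbb E\ln g(x_0^\theta;Y_0)-\chi(\theta).
$$

**Theorem 4.** *Almost surely, $Z_n$ is finite, positive and continuous on $\Theta$. The measure $\mu_n^\theta$ depends only on $Y_{<n}$, and*
$$
\ln p^\theta(Y_n\mid Y_{<n})=\ln g(x_n^\theta;Y_n)-\chi(\theta)+\ln Z_{n+1}(\theta)-\ln Z_n(\theta).\tag{3.1}
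$$
*If $\theta$ has a regular stationary solution with the given law of $Y$, then $p^\theta$ is the conditional density of $Y_n$ given $Y_{<n}$. Finally,*
$$\ell(\theta)=\mathbb E\ln p^\theta(Y_0\mid Y_{<0}),\qquad\operatorname*{argmax}_\Theta\ell=[\theta_\star].$$

In particular, the entropy rate of a count process is $-\mathbb E\ln g(X_0;Y_0)+\chi(\theta_\star)$.

### 3.4. Convergence of the estimators

Set $J=-\nabla^2\ell(\theta_\star)$ and $\Delta_n=\sqrt n\,\nabla\mathsf L_n(\theta_\star)$.

**Theorem 5.** *The corrected MLE is equivalence-class consistent, and $\Delta_n\Rightarrow\mathcal N(0,J)$. Suppose in addition that $\theta_\star$ is interior to $\Theta$, that $[\theta_\star]=\{\theta_\star\}$ and that $J$ is nonsingular. Then*
$$\sqrt n(\hat\theta_n-\theta_\star)=J^{-1}\Delta_n+o_{\mathbb P}(1)\Rightarrow\mathcal N(0,J^{-1}),$$
*and, for every vector $t$,*
$$
\sum_{k=1}^n\ln\frac{p^{\theta_\star+t/\sqrt n}(Y_k\mid Y_{<k})}{p^{\theta_\star}(Y_k\mid Y_{<k})}=t\cdot\Delta_n-\tfrac12\,t\cdot Jt+o_{\mathbb P}(1).\tag{3.2}
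$$

Thus the experiment defined by the exact likelihood given the past is locally asymptotically normal, and $\hat\theta_n$ attains its Hájek–Le Cam bound [19, Chapter 8]. This is what we mean by efficiency.

For the conditional MLE, introduce the random compact set
$$\mathcal V=\{\theta\in\Theta:\ \Pi_{\rm u}(\tilde s_1(\theta)-s_1^\theta)=0\}.$$
It contains all invertible parameters of $\Theta$.

**Theorem 6.** *Almost surely on $\{\mathcal V\ne\emptyset\}$, every limit point of $\tilde\theta_n$ maximizes $\ell+\chi$ over $\mathcal V$. If $\theta_\star$ is not invertible, then $\theta_\star\notin\mathcal V$ almost surely.*

## 4. Postponed Proofs

Constants $C$, $c>0$ and $\rho\in(0,1)$ may change from line to line and are uniform over $\Theta$. For $k\ge0$, $j\in\mathbb Z$ and $v\in E^{\rm u}$,
$$
C^{-k}|v|\le|\mathbf A^{-k}v|\le C\rho^k|v|,\qquad \max_{0\le i<r}|e_{j+i}(v)|\ge c\,|\mathbf A^jv|.\tag{4.1}
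$$
The last bound holds because $s$ is recovered from the first blocks of $s,\dots,\mathbf A^{r-1}s$ by a triangular system.

By (A-3), truncation and Fatou's lemma, every stationary solution under $\theta_\star$ satisfies
$$\mathbb E\,\Psi(\tau(1+|U_0|))^8<\infty\quad\text{for all }\tau>0.\tag{4.2}$$
We write $T$ for the shift, $\xi_k=\partial_x\ln g(X_k;Y_k)$ and $\xi_k'=\partial_x^2\ln g(X_k;Y_k)$. The envelopes $\bar x_k$ and $W_k$ are those of Lemma 9.

### 4.1. Proof of Theorem 3

We treat the stable and the unstable directions in turn.

**Lemma 7.** *Under $\theta_\star$, if $s-s'\in E^{\rm s}$, then $\mathbb P_s$ and $\mathbb P_{s'}$ are equivalent.*

*Proof.* When driven by the same observations, the two trajectories approach each other exponentially fast. By (A-3) and the Borel–Cantelli lemma, $\Psi(\tau(1+|S_k|+|U_k|))=O(k)$, $\mathbb P_s$-almost surely. By (A-2), the finite-horizon likelihood ratios of $\mathbb P_{s'}$ to $\mathbb P_s$ therefore converge $\mathbb P_s$-almost surely to a limit $L\in(0,\infty)$. Fatou's lemma gives $L\cdot\mathbb P_s\le\mathbb P_{s'}$, and we conclude by symmetry. ∎

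**Lemma 8.** *Consider a regular stationary solution, for any hyperbolic $\theta$, that satisfies (4.2). The conditional law of $S_0$ given $Y_{<0}$ is $\mu_0^\theta$. In particular, it is equivalent to Lebesgue measure on the affine space $\Pi_{\rm s}s_0^\theta+E^{\rm u}$.*

*Proof.* By (2.2), the stable parts $\Pi_{\rm s}s^\theta_k$, $k\le0$, are functions of $Y_{<0}$. Prescribe the unstable part $w$ at time $0$ and solve the recursion backward. This gives hidden values
$$x_k(w)=x_k^\theta+e_k(w-\Pi_{\rm u}s_0^\theta),\qquad k<0,$$
which depend only on $(Y_{<0},w)$. The product
$$\varphi(w)=\prod_{k<0}\frac{g(x_k(w);Y_k)}{g(x_k(0);Y_k)}$$
converges for all $w$, by (4.1) and Lemma 9. As a function of $w$, it is proportional to $\exp H_0^\theta(w-\Pi_{\rm u}s_0^\theta)$. This shows that $\mu_0^\theta$ depends only on $Y_{<0}$.

Write $w_0=\Pi_{\rm u}S_0$ and fix $v\in E^{\rm u}$. Let $F\ge0$ be a bounded function of finitely many of the variables $(S_k)_{k\le0}$, $(Y_k)_{k<0}$. Let $F_v$ be the same function evaluated after adding $\mathbf A^kv$ to each $S_k$. For large $n$,
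$$\mathbb E\Big[F_v\prod_{-n\le k<0}\frac{g(X_k+e_k(v);Y_k)}{g(X_k;Y_k)}\Big]$$
is the expectation of $F$ for the chain started at time $-n$ from $S_{-n}+\mathbf A^{-n}v$. By regularity, it tends to $\mathbb EF$. Fatou's lemma, followed by extension to all measurable $F\geq0$, gives
$$\mathbb E\Big[F(Y_{<0},w_0+v)\frac{\varphi(w_0+v)}{\varphi(w_0)}\Big]\le\mathbb E F(Y_{<0},w_0).$$
Applying this inequality with $-v$ to the integrand on the left gives the reverse inequality. So equality holds.

Apply the equality to $F(Y_{<0},w)\varrho(w-v)$, where $\varrho$ is a probability density on $E^{\rm u}$, and integrate over $v$. We get
$$\mathbb EF(Y_{<0},w_0)=\mathbb E\Big[\frac{\varrho(w_0)}{\varphi(w_0)}\int F(Y_{<0},w)\varphi(w)\,dw\Big].$$
Hence the conditional density of $w_0$ is proportional to $\varphi$. ∎

*Existence.* Start the chain from a smooth, compactly supported density $\pi_0$. Let $F\in C^1_c$ and $v\in E^{\rm u}$. With the observations fixed, integrate by parts in the initial state, in the direction $\mathbf A^{-k}v$. This gives
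$$
|\mathbb E_{\pi_0}\partial_vF(S_k)|\le\|F\|_\infty\Big(\|\nabla\pi_0\|_1|\mathbf A^{-k}v|+\sum_{j<k}\mathbb E_{\pi_0}|\xi_j|\,|\mathbf A^{j-k}v|\Big)\le C|v|\,\|F\|_\infty,
$$
uniformly in $k$. The laws of $S_k$ are tight by (A-3), and the chain is Feller by Scheffé's lemma. A weak limit point $\pi$ of their Cesàro averages is therefore invariant, and it satisfies the same inequality. Translation by $v$ thus moves $\pi$ by at most $C|v|$ in total variation, so the corresponding solution is regular.

*Ergodicity and uniqueness.* Consider the measures
$$\int_{E^{\rm u}}\mathbb P_{\sigma+w}\,f(w)\,dw,$$
where $\sigma\in E^{\rm s}$ and $f$ is a positive density. By Lemma 7 they are all equivalent. By Lemma 8, in any regular solution the conditional law of $(Y_k)_{k\ge0}$ given $Y_{<0}$ has this form.

Up to null sets, an invariant event is measurable with respect to both the past and the future. Its conditional probability given the past is therefore $0$ or $1$. By the equivalence just shown, this value is constant. So every regular solution is ergodic.

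Two regular solutions give equivalent ergodic laws to $(Y_k)_{k\ge0}$, so these laws coincide. The observations then determine the state through (2.2).

Finally, an initial Lebesgue density gives a mixture of measures of the above form with $f\ge0$. This proves the last assertion. ∎

### 4.2. Proof of Theorem 4

We first bound $H_n^\theta(v)$ when $t=|v|$ is large, uniformly in $\theta$.

For $n-k>C\ln t$ we have $|e_{k-n}(v)|\le\rho^{(n-k)/2}$. These terms contribute at most $\sum_{k<n}\rho^{(n-k)/2}W_k<\infty$.

Write each of the other $O(\ln t)$ terms as
$$\ln\frac{g(x_k^\theta+e_{k-n}(v);Y_k)}{\sup g}+\ln\frac{\sup g}{g(x_k^\theta;Y_k)}.$$
The second parts sum to $O(\ln t)$, by the ergodic theorem. The first parts are nonpositive. For $n-k\le c\ln t$, we have $|\mathbf A^{k-n}v|\ge\sqrt t$, so (4.1) and Lemma 10 apply to the good indices in this range. Hence
$$H_n^\theta(v)\le O(\ln t)-c\,R(c\sqrt t)\ln t,\qquad\text{with }R(t)\to\infty.$$

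Thus $e^{H_n^\theta(v)}$ decays faster than any power of $|v|$, uniformly on $\Theta$. Dominated convergence, in a locally continuous orthonormal basis of $E^{\rm u}$, gives the assertions on $Z_n$. The dependence of $\mu^\theta_n$ on the past alone was shown in the proof of Lemma 8.

Next,
$$H^\theta_{n+1}(\mathbf Av)=H^\theta_n(v)+\ln\frac{g(x_n^\theta+e_0(v);Y_n)}{g(x_n^\theta;Y_n)}.\tag{4.3}$$
Exponentiate and integrate over $v$. The substitution $v\mapsto\mathbf Av$ has Jacobian $e^{\chi(\theta)}$, and (3.1) follows. The assertion on the conditional density follows from Lemma 8.

Since $p^\theta\le\sup g$, Lemma 11(a) applies to (3.1) and gives $\ell(\theta)=\mathbb E\ln p^\theta(Y_0\mid Y_{<0})$. So $\ell(\theta_\star)-\ell(\theta)$ is the expected Kullback–Leibler divergence between the two predictive densities. It is nonnegative, and it vanishes if and only if they agree almost surely. They do agree for $\theta\in[\theta_\star]$.

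Conversely, suppose that they agree. Draw $Y_{<0}$ from its true law, draw $S_0$ from $\mu_0^\theta$, and run the model with parameter $\theta$. Then $Y_0$ has its true conditional law. By (4.3) and Bayes' formula, $S_1$ has conditional law $\mu_1^\theta$ given $Y_{<1}$. By induction we obtain a stationary solution with the true law of $Y$. It is regular, because $\Pi_{\rm s}S_0$ is a function of $Y_{<0}$ and $\mu_0^\theta$ has a density in the unstable directions. Thus $\theta\in[\theta_\star]$. ∎

### 4.3. Proof of Theorem 5

By Lemma 9, $\mathsf L_n\to\ell$ uniformly on $\Theta$, almost surely. Equivalence-class consistency follows from Theorem 4.

The summands of the score involve future observations, so they are not martingale differences. We handle them by integration by parts.

**Step 1: the score.** Fix a direction $\dot\theta$, and let dots denote derivatives at $\theta_\star$ in that direction. Define Laurent coefficients and variables $V_j$ by
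$$
P^{-1}=\sum_l\Gamma_lz^l,\qquad-\dot PP^{-1}=\sum_l\kappa_lz^l,\qquad V_j=\dot\omega+\sum_i\dot A_iX_{j-i}+\sum_i\dot B_iU_{j-i}.
$$
Differentiating the recursion and the integral that defines $\chi$ gives
$$
\dot x=\Gamma*V,\qquad\ddot x=2\,\Gamma*\kappa*V,\qquad\dot\chi=-\operatorname{tr}\kappa_0,\qquad\ddot\chi=-\sum_l\operatorname{tr}(\kappa_l\kappa_{-l}).
$$
The score of observation $k$ is $m_k=\xi_k\cdot\dot x_k+\operatorname{tr}\kappa_0$. Set
$$\eta_j=\sum_k\Gamma_{k-j}^\top\xi_k,\qquad\zeta_j=V_j\cdot\eta_j+\operatorname{tr}\kappa_0 .$$
Then $m_0-\zeta_0=\sum_l(\xi_0\cdot\Gamma_lV_{-l}-\xi_l\cdot\Gamma_lV_0)$. This is an $L^2$ coboundary, that is, it has the form $\psi\circ T-\psi$ with $\psi\in L^2$.

**Step 2: integration by parts.** The columns of $(\Gamma_{k-j})_{k<j}$ solve the homogeneous recursion and decay at $-\infty$. They are therefore unstable modes. Let $F$ be a smooth function of $(X_k,Y_k)_{k<j}$. Let $D_jF\in\mathbb R^m$ be its gradient along these $m$ modes, with the observations held fixed. We claim that
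$$\mathbb E[F\eta_j]=-\mathbb E[D_jF],\tag{4.4}$$
provided that $F$, $F\eta_j$ and $D_jF$ are integrable.

The terms $k\ge j$ of $\eta_j$ contribute nothing, because $(\xi_k)$ is a martingale difference sequence. The sum of the terms $k<j$ is the logarithmic gradient of the conditional density of Lemma 8. The derivative of an integrable $C^1$ function has integral zero whenever this derivative is integrable. This proves (4.4). All integrability conditions below follow from Lemma 9.

For $i\le j$, the Jacobian of $V_i$ along these modes is $\kappa_{i-j}$. Applying (4.4) to the coordinates of $FV_j$, and then to those of $V_i$, gives
$$
\mathbb E[F\zeta_j]=-\mathbb E[V_j\cdot D_jF],\qquad\mathbb E[\eta_j\cdot\kappa_{j-i}V_i]=-\operatorname{tr}(\kappa_{j-i}\kappa_{i-j})\quad(i\le j).\tag{4.5}
$$

**Step 3: the central limit theorem.** Taking for $F$ a function of $Y_{<0}$ in (4.5) shows that $\mathbb E[\zeta_0\mid Y_{<0}]=0$. Since $X=x^{\theta_\star}$, truncating the two-sided sums shows that $\|\zeta_0-\mathbb E[\zeta_0\mid Y_{\le n}]\|_2$ decays exponentially. We can therefore use Gordin's decomposition [9]. The variables
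$$d_k=\sum_{j\le k}\big(\mathbb E[\zeta_j\mid Y_{\le k}]-\mathbb E[\zeta_j\mid Y_{<k}]\big)$$
are stationary ergodic martingale differences in $L^2$, and $\zeta_0-d_0$ is an $L^2$ coboundary. By [1], $n^{-1/2}\sum_{k=1}^nm_k$ is asymptotically centered normal, with variance $\mathbb Ed_0^2=\sum_j\mathbb E[\zeta_0\zeta_j]$.

**Step 4: the information identity.** Let $i\le j$. Split $\zeta_i$ into the sum of its terms containing $\xi_k$ with $k\ge j$, and a remainder $F$, which is $\mathcal F_j$-measurable. For the first part, use martingale orthogonality and the identity $\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_k]=-\mathbb E[\xi_k'\mid\mathcal F_k]$. For $F$, use (4.5). This gives
$$\mathbb E[\zeta_i\zeta_j]=-\sum_k\mathbb E\big[\Gamma_{k-i}V_i\cdot\xi_k'\Gamma_{k-j}V_j\big]-\mathbb E[\eta_i\cdot\kappa_{i-j}V_j].$$
By the second identity in (4.5), this can be written as
$$
\begin{aligned}\mathbb E[\zeta_i\zeta_j]={}&-\sum_k\mathbb E\big[\Gamma_{k-i}V_i\cdot\xi_k'\Gamma_{k-j}V_j\big]-\mathbb E[\eta_i\cdot\kappa_{i-j}V_j]\\&-\mathbb E[\eta_j\cdot\kappa_{j-i}V_i]-\operatorname{tr}(\kappa_{i-j}\kappa_{j-i}).\end{aligned}
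$$
This expression is symmetric in $i$ and $j$, so it holds for all $i,j$. Put $i=0$, sum over $j$ and use stationarity:
$$\mathbb Ed_0^2=-\mathbb E[\dot x_0\cdot\xi_0'\dot x_0]-\mathbb E[\xi_0\cdot\ddot x_0]+\ddot\chi=\dot\theta\cdot J\dot\theta .\tag{4.6}$$

**Step 5: conclusion.** By Lemma 9, $\dot\theta\cdot\Delta_n=n^{-1/2}\sum_{k=1}^n m_k+o_{\mathbb P}(1)$. Hence $\Delta_n\Rightarrow\mathcal N(0,J)$. The Hessian of $\mathsf L_n$ converges uniformly, so Taylor's formula gives the expansion of $\hat\theta_n$.

To obtain (3.2), sum (3.1) and expand in the same way. The boundary terms $\ln Z_k(\theta_\star+t/\sqrt n)-\ln Z_k(\theta_\star)$, for $k=1$ and $k=n+1$, tend to zero in probability by stationarity and the continuity of $Z_0$. ∎

### 4.4. Proof of Theorem 6

Set $v(\theta)=\Pi_{\rm u}(\tilde s_1(\theta)-s_1^\theta)$, which is continuous in $\theta$. Then $\tilde x_k^\theta-x_k^\theta$ equals $e_{k-1}(v(\theta))$ plus a term that decays exponentially, uniformly on $\Theta$.

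Let $\theta_n\to\theta$. Let $t_n$ be the first $k\le n$ such that $|\mathbf A^{k-1}v|>1$ at $\theta_n$, with $t_n=n+1$ if there is none. For $k<t_n$, the unstable term is at most $C\rho^{t_n-k}$. Since $\max_{k\le n}W_k=o(n)$ almost surely, replacing $\tilde x_k$ by $x_k$ for $k<t_n$ changes the log-likelihood by $o(n)$. Along subsequences there are two cases.

- If $n-t_n=o(n)$, bound the remaining terms by $\ln\sup g$. Lemma 9 then gives $\limsup\tilde{\mathsf L}_n(\theta_n)\le\ell(\theta)+\chi(\theta)$.
- If $n-t_n\ge\delta n$ for some $\delta>0$, the unstable component is exponentially large on the last $\delta n/2$ indices. By (4.1) and Lemma 10, $\tilde{\mathsf L}_n(\theta_n)\to-\infty$.

If $\theta\notin\mathcal V$, then $t_n$ is bounded and the second case applies. If $\theta\in\mathcal V$, then $\tilde{\mathsf L}_n(\theta)\to\ell(\theta)+\chi(\theta)$. All these statements hold on a single event of probability one, and they prove the first assertion.

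For the second, $s_1^{\theta_\star}=S_1$, and $\Pi_{\rm u}S_1$ has a density on a space of positive dimension. ∎

### 4.5. Proof of Theorem 1

**The assumptions.** Condition (A-1) is immediate; the decay holds for every $y\geq1$. Condition (A-2) holds with $\Psi(t)=3e^{2t}$.

To check (A-3), set $\Phi(s)=\mathbf As+\mathbf B(s^{(1)})^+$ and $\varepsilon_k=U_k-X_k^+$. Then $S_{k+1}=\Phi(S_k)+\boldsymbol\omega+\mathbf B\varepsilon_k$. The map $\Phi$ is Lipschitz and positively homogeneous, and its orbits tend to zero by (S). By compactness of the unit sphere, each orbit halves its norm within a bounded time. Hence $|\Phi^{n_0}(s)|\le|s|/2$ for some $n_0$ and all $s$. This also shows that (S) is an open condition. We obtain
$$|S_{k+n_0}|\le\tfrac12|S_k|+C\Big(1+\sum_{0\le j<n_0}|\varepsilon_{k+j}|\Big),\tag{4.7}$$
and so
$$|S_k|+|U_k|\le C\Big(1+\rho^k|S_0|+\sum_{0\le j\le k}\rho^{k-j}|\varepsilon_j|\Big).$$

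All conditional exponential moments of $\varepsilon_k$ given $X_k=x$ are bounded in $x$. This is clear for $x\le0$. For $\lambda=e^x>1$ and $Y\sim\mathcal P(\lambda)$, it follows from
$$\mathbb E\Big(\frac{1+Y}\lambda\Big)^n\le C_n,\qquad\mathbb E\Big(\frac\lambda{1+Y}\Big)^n\le n!\,.$$
Jensen's inequality now gives (A-3). The opening assertions of the theorem, and assertions 1 and 3, follow from Theorems 3, 5 and 6.

**Finite modifications.** We claim that replacing finitely many $Y_k$ by prescribed values produces a law that is absolutely continuous with respect to that of $Y$.

It suffices to replace $Y_0=y_0$ by $y$. By (2.2), this adds $\mathbf A^kv$ to $S_k$ for $k\le0$, where $v\in E^{\rm u}$ is deterministic, and it adds a vector of $E^{\rm s}$ to $S_1$. The change in the past is absolutely continuous by Lemma 8. The change in $Y_0$ is so because $g>0$. The two conditional laws of the future are equivalent by Lemma 7. The claim follows.

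**Proof of assertion 2.** We treat identifiability and nonsingularity together. Define a function $f$ of the observation sequence in one of two ways.

- If $\theta\in[\theta_\star]$, let $f=\ln g(x_0^\theta;Y_0)-\ln g(x_0^{\theta_\star};Y_0)$.
- If $\dot\theta\cdot J\dot\theta=0$, let $f=\xi_0\dot x_0$.

In both cases $f$ is a constant plus a coboundary. In the first case this follows from (3.1). In the second, $d_0=0$ by (4.6). By Lemma 11(b), any two finite modifications $Y',Y''$ of $Y$ satisfy, almost surely,
$$\sum_k\big[f(T^kY')-f(T^kY'')\big]=0.\tag{4.8}$$

Let $t=\ln N$, where $N$ is a positive integer. Let $(u_k)$ be a finitely supported sequence of logarithms of positive integers. On $[-n,n]$, prescribe $1+Y_k''=e^t$ and $1+Y_k'=e^{t+u_k}$. Then let $n\to\infty$. The terms of (4.8) are bounded by $C\rho^{|k|}W_k\bar x_k$ uniformly in $n$, so dominated convergence applies.

Write $\beta=h(1)$, and omit the factorials, which do not involve $\theta$. The limiting difference between the log-likelihoods of $Y'$ and $Y''$ is
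$$
\begin{aligned}G_\theta(t)={}&e^t\sum_k(e^{u_k}-1)\big(\gamma+\beta t+(h*u)_k\big)+(e^t-1)\beta\sum_ku_k\\&-e^{\gamma+\beta t}\sum_k\big(e^{(h*u)_k}-1\big).\end{aligned}
$$
Thus $G_\theta-G_{\theta_\star}$ in the first case, and $\dot G$ in the second, vanishes at every $t=\ln N$. A real exponential polynomial with real exponents and infinitely many real zeros vanishes identically.

Let $\delta$ denote the difference from $\theta_\star$ in the first case, and the derivative in the second. We have $\beta_\star\ne1$, since otherwise positive constant sequences would violate (S). The coefficient of $te^t$ gives $\delta\beta=0$. The coefficient of $e^t$ then gives
$$\sum_k(e^{u_k}-1)\big(\delta\gamma+(\delta h*u)_k\big)=0 .$$
Sequences $u$ supported on $\{0\}$ yield $\delta\gamma=\delta h_0=0$. Sequences supported on $\{0,j\}$ yield
$$\delta h_{-j}\frac{n-1}{\ln n}+\delta h_j\frac{n'-1}{\ln n'}=0\qquad\text{for all integers }n,n'\ge2.$$
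Hence $\delta h=0$. This conclusion has not used coprimality.

Now assume the coprimality conditions of assertion 2, which are those used in the invertible case [7, 15]. In the first case, $h=h_\star$ gives $(P,Q)=(RP_\star,RQ_\star)$ for a polynomial $R$ with $R(0)=1$. In the second, $\dot h=0$ gives $(\dot P,\dot Q)=(RP_\star,RQ_\star)$ with $R(0)=0$. Since $(a^\star_p,b^\star_q)\ne(0,0)$, the polynomial $R$ is constant. Together with $\delta\gamma=0$, this gives $\theta=\theta_\star$ and $\dot\theta=0$ respectively. As $J$ is positive semidefinite by (4.6), it is nonsingular, and Theorem 5 applies.

**Proof of assertion 4.** Consider the parameter with level $\gamma_\star$ and
$$P=(1-\alpha z)P_\star,\qquad Q=(1-\alpha z+tz)Q_\star .$$
Its filter is
$$x_k^\theta=X_k-t\sum_{j\ge0}\alpha^{-j-1}(X_{k+j}-\gamma_\star).$$
The derivative of $\ell+\chi$ with respect to $t$, at $t=0$, is therefore $-\sum_{j\ge1}\alpha^{-j-1}\mathbb E[\xi_0X_j]$.

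This analytic function of $\alpha$ is not identically zero. Indeed, for the first $j$ with $b_j^\star\ne0$,
$$\mathbb E[\xi_0X_j]=b_j^\star\,\mathbb E\operatorname{Cov}\big(Y_0,\ln(1+Y_0)\mid X_0\big)\ne0 .$$
Move $\alpha$ slightly and choose a small $t$ of the right sign. We obtain coefficients with $Q(1/\alpha)\ne0$, and an open interval $I$ of intercepts on which $\theta\in\Theta$ and $\ell(\theta)+\chi(\theta)>\ell(\theta_\star)$.

The only unstable eigenvalue of $\mathbf A$ is $\alpha$, with left eigenvector $l=(1,\alpha^{-1},\dots,\alpha^{1-r})$. By (2.2), $\theta\in\mathcal V$ if and only if
$$l\cdot\tilde s_1+\frac\omega{\alpha-1}+Q(1/\alpha)\sum_{j\ge0}\alpha^{-j}U_{1+j}=0 .$$
Since $\alpha<0$, the possible values of $U_1+U_2/\alpha$ are dense in $\mathbb R$. By the claim on finite modifications, the law of the series has full support. So the solution $\omega$ of this equation lies in $I$ with positive probability.

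On that event, Theorem 6 shows that every limit point of $\tilde\theta_n$ satisfies $\ell+\chi>\ell(\theta_\star)$. On $[\theta_\star]$ we have shown that $(\gamma,h)=(\gamma_\star,h_\star)$, so $\ell+\chi=\ell(\theta_\star)$ there. ∎

### 4.6. Proof of Theorem 2

Let $\lambda(x)=\ln(1+e^x)$. The first three derivatives of $\lambda$ and of $\ln\lambda$ are bounded, so (A-1) and (A-2) hold with $\Psi(t)=C(1+t)^2$.

Inequality (4.7) is unchanged. Since $|\lambda(x)-x^+|\le\ln2$, we have $\mathbb E[|\varepsilon_k|^{16}\mid X_k]\le C(1+|X_k|)^8$. Hence $\|\varepsilon_k\|_{16}\le\delta\|S_k\|_{16}+C_\delta$ for every $\delta>0$. For small $\delta$, (4.7) gives
$$\|S_{k+n_0}\|_{16}\le\tfrac34\|S_k\|_{16}+C,$$
and (A-3) follows. Theorems 3, 5 and 6 now apply. ∎

## 5. Useful Lemmas

**Lemma 9.** *Let $Y$ be stationary and satisfy (4.2). For a suitable $\rho<1$, set $\bar x_k=1+\sum_j\rho^{|k-j|}|U_j|$. Then $x_k^\theta$, $\hat x_k^\theta$ and their first two derivatives in $\theta$ are bounded by $C\bar x_k$ on $\Theta$. Moreover, $W_k=\Psi(C\bar x_k)$ belongs to $L^8$ for every $C$.*

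*The difference*
$$\sum_{k=1}^n\big[\ln g(\hat x_k^\theta;Y_k)-\ln g(x_k^\theta;Y_k)\big]$$
*and its first two derivatives have suprema over $\Theta$ that are bounded in $L^2$, uniformly in $n$. If $Y$ is ergodic, then $\mathsf L_n$ and its first two derivatives converge almost surely, uniformly on $\Theta$, to $\ell$ and its derivatives. The same holds with $x^\theta$ in place of $\hat x^\theta$.*

*Proof.* By compactness, there is an annulus around the unit circle in which $\det P$ has no zero for any $\theta\in\Theta$. Cauchy's estimates then bound $h_j$ and its derivatives by $C\rho^{|j|}$. The moment bound on $W_k$ follows from the convexity of $\Psi$ and (4.2).

The difference $\hat x_k^\theta-x_k^\theta$ and its derivatives are at most $C(\rho^k\bar x_0+\rho^{n-k}\bar x_n)$. By (A-2), the $k$th summand and its first two derivatives are at most $CW_k\bar x_k^2$ times this quantity. Hölder's inequality gives the $L^2$ bound. By the Borel–Cantelli lemma, the difference is $o(n)$ almost surely.

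The last assertions follow from the ergodic theorem for continuous functions on $\Theta$ with an integrable envelope. ∎

**Lemma 10.** *Under $\mathbb P$, there are a stationary set of "good" indices of positive density and a function $R(t)\to\infty$ with the following property. If $k$ is good, $\theta\in\Theta$, and $w_0,\dots,w_{r-1}\in\mathbb R^m$ satisfy $\max_i|w_i|\ge t$, then*
$$\sum_{i=0}^{r-1}\ln\frac{g(x^\theta_{k+i}+w_i;Y_{k+i})}{\sup g}\le-R(t).$$

*Proof.* By Egorov's theorem, $g(x;y)\to0$ as $|x|\to\infty$, uniformly over $y$ in some set $B$ of positive measure. Call $k$ good if $Y_{k+i}\in B$ and $\bar x_{k+i}\le M$ for $0\le i<r$. Since $g>0$, this event has positive probability for large $M$. By ergodicity, the good indices have positive density. All terms of the sum are nonpositive, and one of them has an argument of norm at least $t-CM$. ∎

**Lemma 11.** *Let $Y$ be stationary and ergodic, and let $f=\psi\circ T-\psi$ with $\psi$ measurable and finite.*

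*(a) If $f^+$ or $f^-$ is integrable, then $\mathbb Ef=0$.*

*(b) Suppose that $Y'$ agrees with $Y$ outside a fixed finite set of indices, and that its law is absolutely continuous with respect to that of $Y$. Then $\sum_{|k|\le n}[f(T^kY')-f(T^kY)]\to0$ in probability.*

*Proof.* (a) The averages $(\psi\circ T^n-\psi)/n$ tend to $\mathbb Ef$ almost surely and to $0$ in probability.

(b) The sum telescopes, so it suffices to show that $\psi(T^nY')-\psi(T^nY)\to0$ in probability as $|n|\to\infty$. This is clear when $\psi$ depends on finitely many coordinates. In general, approximate $\psi$ in probability by such functions. The approximation is uniform in $n$: for $Y$ by stationarity, and for $Y'$ by absolute continuity. ∎
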